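\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\Ycal}{\hat Y_{\rm CAL}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{A}

\begin{document}

\title{Calibration estimation with partially known frame overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Agencies that sample from overlapping frames usually know the size of each frame and can, at some cost, count the units that a few frames have in common. With two frames, knowing the overlap size can matter much more than other auxiliary information. We ask how much of the overlap must be known when there are $Q$ frames. Given the sizes of all intersections of at most $r$ frames and a sample of $n$ units, we find the minimax mean squared error for the total of a bounded variable. The constant is exact, uniformly in $Q$ and $r$, as $n/Q\to\infty$. The lower bound covers nonlinear estimators and adaptive allocations, and it is attained with proportional allocation and only $r$ benchmark totals. Overlaps of order $o(\sqrt Q)$ give asymptotically no gain in the worst case. On the other hand, if the variable has a small relative half-range $\sigma$, the minimax constant becomes exactly that of complete post-stratification at an order close to $\sqrt{2Q\log(1/\sigma)}$. Numerical values are provided for up to six frames.
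\end{abstract}

\noindent{\bf Keywords}: Auxiliary information, Discrete Chebyshev polynomials, Incomplete post-stratification, Minimax estimation, Multiple frame surveys.

\section{Introduction}\label{sec:intro}

Sampling from several frames is a common way to cover a population for which no complete list exists. It also creates a source of error that is absent with one frame: unless the overlaps have been counted, the population size has to be estimated, and this error is carried into the estimates of totals. Calibration \citep{DS} allows the counts that are available to be used as benchmarks.

\citet{RART} develop calibration for two frames, both with known overlap size (complete post-stratification) and with known frame sizes only (incomplete post-stratification). In their simulations, losing the overlap size multiplies the mean squared error of the single-frame raking estimator by a factor between $4.5$ and $12.5$, and two strongly correlated auxiliary variables recover little of this loss. They mention more than two frames as a topic for further work. There, the two cases become the ends of a scale. With $Q$ frames one may know the overlaps of all pairs, of all triples, and so on, and each step requires more lists to be matched together. How much is each step worth, and at which step can one stop?

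We answer this question in the minimax sense. Suppose that all intersections of at most $r$ frames have known size, that $n$ units are sampled, and that the variable of interest lies in $[1-\sigma,1+\sigma]$. We show that the best worst-case mean squared error for its total, relative to the squared population size, is $\{1+O((Q/n)^{1/3})\}\kappa/n$, where
\[
\kappa=\frac{(Q+1)^2}{4}\ \min_{\substack{\deg R\le r\\ R(0)=1}}\ \max_{m=1,\dots,Q}\ \frac{(|R(m)|+\sigma)^2}{m(Q+1-m)}
\]
and $R$ ranges over real polynomials. To first order, one set of calibration weights attains this constant for every $\sigma$. We then locate the order from which $\kappa$ no longer decreases.

The rest of the article proceeds as follows. Section \ref{sec:rev} sets the notation and recalls earlier work. Section \ref{sec:cal} presents the estimator, some particular cases and the minimax theorem. Section \ref{sec:many} deals with a large number of frames, and Section \ref{sec:num} gives numerical values for a small number. Section \ref{sec:concl} concludes.

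\section{Estimation in multiple frame surveys}\label{sec:rev}

Let the population $\U$, of unknown size $N$, be the union of $Q\ge2$ nonempty frames $\mathcal A_1,\dots,\mathcal A_Q$ of sizes $N_1,\dots,N_Q$. The \emph{multiplicity} $m_k$ of unit $k$ is the number of frames that contain it, so that $M=\sum_qN_q=\sum_{k\in\U}m_k$. For a nonempty set $S$ of frames, we call $N_S=|\bigcap_{q\in S}\mathcal A_q|$ an overlap of \emph{order} $|S|$. The target is $Y=\sum_{k\in\U}y_k$.

If a simple random sample $s_q$ of size $n_q$ is taken from each frame, the multiplicity estimator \citep{Mec} is
\[
\hat Y_M=\sum_q\sum_{k\in s_q}d_{qk}y_k,\qquad d_{qk}=\frac{N_q}{n_qm_k}.
\]
It is unbiased, and under proportional allocation it is the single-frame estimator of \citet{KA}. We write $\hat t_{zM}$ for the same estimator of the total $t_z$ of any other variable $z$. Optimal and pseudo maximum likelihood estimators for $Q$ frames are studied by \citet{LR}; see \citet{Lohr} for a review. For one frame, \citet{BFH} propose weights that lie between raking and complete post-stratification. The regression adjustment used below is of the kind that \citet{OZ} use for importance sampling from a mixture.

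The estimation of $N$ has also been studied in computer science, along two lines. The first uses samples and frame sizes. \citet{KLM} obtain relative error $\varepsilon$ with $O(Q/\varepsilon^2)$ draws and membership tests. \citet{BLNRW} prove that this order is optimal when both kinds of query are counted and arbitrary points may be tested.

The second line uses overlap counts and no sample. \citet{LN} show that overlaps of order about $\sqrt Q$ are needed to determine $N$ within a constant factor. Beyond that order the relative error is $\exp\{-\Theta(r^2/Q)\}$ \citep{KLS,BCWZ,She}. An adaptive version of their problem is treated in \citet{Ada}. The reduction to a polynomial in the multiplicity and the scale $\sqrt Q$ come from this literature. We know of no earlier minimax result that combines a sample with overlaps of order $r\ge2$.

\section{Calibration estimation: overlaps up to order $r$}\label{sec:cal}

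Fix $1\le r\le Q$ and suppose that $N_S$ is known whenever $|S|\le r$. We use these counts only through their sums. Since $\sum_{k\in\U}\binom{m_k}{j}=\sum_{|S|=j}N_S$, the vector
\[
\bm x_k=\left(\binom{m_k}{1},\dots,\binom{m_k}{r}\right)
\]
has a known total $\bm t_x$. Let $\Ycal=\sum w_{qk}y_k$, where sums without limits run over the $Q$ samples and the weights solve
\begin{equation}\label{eq:dist}
\min\sum m_k\frac{(w_{qk}-d_{qk})^2}{d_{qk}}\qquad\text{s.t.}\qquad\sum w_{qk}\bm x_k=\bm t_x .
\end{equation}
This is the Euclidean distance with an additional factor $m_k$. The solution gives
\[
\Ycal=\hat Y_M+(\bm t_x-\hat{\bm t}_{xM})\hat{\bm\beta},\qquad
\hat{\bm\beta}=\Big(\sum\frac{d_{qk}}{m_k}\bm x_k^T\bm x_k\Big)^{-1}\sum\frac{d_{qk}}{m_k}\bm x_k^Ty_k .
\]
A respondent only needs to report the number of frames to which he or she belongs.

We assess efficiency over variables with $|y_k-1|\le\sigma$, where $\sigma\ge0$. A variable whose range has midpoint $\theta\ne0$ is brought to this form on dividing by $\theta$, and $\sigma=0$ corresponds to estimating $N$. Let $\mathcal P_r$ be the set of real polynomials of degree at most $r$ with $R(0)=1$, and put
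\[
v(m)=\sqrt{m(Q+1-m)/Q},\qquad m=1,\dots,Q .
\]
Note that $1\le v(m)\le\sqrt m$ and $v(1)=v(Q)=1$. Define
\begin{equation}\label{eq:rho}
\rho=\rho(Q,r,\sigma)=\min_{R\in\mathcal P_r}\ \max_{m=1,\dots,Q}\frac{|R(m)|+\sigma}{v(m)},\qquad
\kappa=\kappa(Q,r,\sigma)=\frac{(Q+1)^2}{4Q}\rho^2 .
\end{equation}
The minimum is attained, it does not increase with $r$, and it is at least $\sigma$. We evaluate it in some cases before showing, in Section \ref{sec:minimax}, that $\kappa$ is the minimax constant.

\subsection{All overlaps known}

For $r=Q$ the constraints fix the size of each multiplicity class, and $\Ycal$ is post-stratified on these $Q$ classes. The polynomial $R$ can vanish on $\{1,\dots,Q\}$, so that $\rho=\sigma$ and $\kappa=\sigma^2(Q+1)^2/(4Q)$. This is the reference value, since the known counts now determine all $2^Q-1$ domain sizes.

\subsection{Only the frame sizes known}\label{sec:r1}

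For $r=1$ the basic weights already satisfy the constraint, and $\Ycal=\hat Y_M$. A linear $R$ has $QR(1)-R(Q)=Q-1$, which shows that $R(m)=1-2m/(Q+1)$ is optimal. Hence
\[
\rho=\sigma+\frac{Q-1}{Q+1},\qquad \kappa=\frac{\{Q-1+\sigma(Q+1)\}^2}{4Q}.
\]
With two frames, not knowing the overlap size multiplies $\kappa$ by $\{1+1/(3\sigma)\}^2$.

\subsection{Other examples}

For $r\le Q-1$, Lemma \ref{lem:alt} in the Appendix gives the explicit expression
\begin{equation}\label{eq:explicit}
\rho=\max\left\{\sigma,\ \max_Z\frac{1+\sigma\sum_{m\in Z}c_Z(m)}{\sum_{m\in Z}c_Z(m)v(m)}\right\},\qquad
c_Z(m)=\prod_{z\in Z\setminus\{m\}}\frac{z}{|z-m|},
\end{equation}
where $Z$ ranges over the subsets of $\{1,\dots,Q\}$ with $r+1$ elements.

\begin{description}
\item[Pairwise overlaps known.] For $r=2$ and $Q\ge3$, the symmetry in Lemma \ref{lem:alt} reduces the search to $R=1-\beta v^2$. With $V=\max_mv(m)$ we obtain
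\[
\rho=\max\left\{\sigma,\ \frac{V^2-1+\sigma(V^2+1)}{V^2+V}\right\}.
\]
\item[All overlaps but the last known.] For $r=Q-1$ there is a single set $Z$, and $c_Z(m)=\binom Qm$.
\end{description}

\subsection{Minimax properties of $\Ycal$}\label{sec:minimax}

We compare with the following class of \emph{strategies}. The statistician knows $\sigma$ and every $N_S$ with $|S|\le r$, and makes at most $n$ draws. Each draw selects a unit with equal probabilities, with or without replacement, from a frame that may be chosen in the light of the earlier draws. It reveals $y_k$, the full list of frames containing the unit, and any coincidence with an earlier draw. Units carry no other information. The estimator is any function of these data, and randomization is allowed. Let
\[
\mathcal R_n(Q,r,\sigma)=\inf\ \sup\ E(\hat Y-Y)^2/N^2,
\]
where the infimum is over strategies and the supremum is over all finite populations with $Q$ frames and $|y_k-1|\le\sigma$.

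The upper bounds concern a much simpler design, described in A\ref{as:design}. Assumption A\ref{as:seq} is needed only for Theorem \ref{the:cal}.

\begin{assume}\label{as:design}
The $s_q$ are independent simple random samples, with or without replacement, and $n_q\ge n_0N_q/M$ for every $q$ and some $n_0>0$.
\end{assume}

\begin{assume}\label{as:seq}
Along a sequence of populations and designs, $Q$ and $r$ are fixed, $n_0\to\infty$, and at least $r$ multiplicity classes have population shares bounded away from zero.
\end{assume}

\begin{theorem}\label{the:minimax}
Let $Q\ge2$, $1\le r\le Q$ and $\sigma\ge0$, and let $R$ attain the minimum in \eqref{eq:rho}.
\begin{enumerate}
\item[(i)] Under A\ref{as:design}, if $|y_k-1|\le\sigma$ for all $k$, the difference estimator
\[
\hat Y_R=\sum_{k\in\U}\{1-R(m_k)\}+\sum d_{qk}\{y_k-1+R(m_k)\}
\]
is computable from $\bm t_x$ and the samples, is unbiased, and has variance at most $\kappa N^2/n_0$.
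\item[(ii)] For every $n>Q$,
\[
\frac{\kappa}{n}\Big\{1-13\Big(\frac Qn\Big)^{1/3}\Big\}\ \le\ \mathcal R_n(Q,r,\sigma)\ \le\ \frac{\kappa}{n-Q}.
\]
In addition, $\mathcal R_n(Q,r,\sigma)\ge\kappa/(5n+90Q)$ for every $n$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See the Appendix.\qed

\medskip
Thus the worst-case constant cannot be lowered by using the individual counts $N_S$, by asking which frames a unit belongs to, or by adapting the allocation. In particular, when only the frame sizes are known, raking cannot improve on the constant of the multiplicity estimator. The estimator $\hat Y_R$ depends on the range of $y$. The next theorem shows that calibration reaches the same constant without knowing it.

\begin{theorem}\label{the:cal}
Assume A\ref{as:design} and A\ref{as:seq}, and let $|y_k-\theta|\le\sigma|\theta|$ for some fixed $\theta\ne0$ and $\sigma\ge0$. Let $e_k=y_k-\bm x_k\bm B_U$, where $\bm B_U$ minimizes $\sum_{k\in\U}(y_k-\bm x_k\bm B)^2/m_k$. Then
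\[
\Ycal-Y=\hat t_{eM}-t_e+O_p(N/n_0),\qquad V(\hat t_{eM})\le\kappa(Q,r,\sigma)\,\theta^2N^2/n_0 .
\]
\end{theorem}

\noindent\textbf{Proof.} See the Appendix.\qed

\medskip
The factor $m_k$ in \eqref{eq:dist} cannot be dropped. Take $Q=3$, $r=2$ and $y_k\equiv1$. Let multiplicities $1,2,3$ have shares $2/5,2/5,1/5$, spread evenly over their domains. The usual Euclidean distance then has census residuals $0.15,-0.15,0.10$. With $n/3$ draws with replacement from each frame, its linearized variance is $0.0251N^2/n$, whereas $\kappa(3,2,0)=0.0239\ldots$

\section{Calibration estimation: many frames}\label{sec:many}

We now describe how $\kappa$ falls with $r$. Write $\tau=\tau(Q,r)=\rho(Q,r,0)$. The symbol $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

\begin{theorem}\label{the:order}
Let $Q\ge2$, $1\le r\le Q-1$ and $\sigma\ge0$.
\begin{enumerate}
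\item[(i)] $\max(\sigma,\tau)\le\rho\le\sigma+\tau$, and $\rho=\sigma$ as soon as $\tau\le\min(1/6,\sigma/28)$.
\item[(ii)] $(1+\sigma)(1-40r/\sqrt Q)\le\rho\le1+\sigma$.
\item[(iii)] $\displaystyle\tau\asymp\frac{\sqrt\Gamma}{1+r^2/Q}$, where $\displaystyle\Gamma=\frac{Q^{2Q}}{(Q+r)^{Q+r}(Q-r)^{Q-r}}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} See the Appendix.\qed

\medskip
By part (ii), $\kappa(Q,r,\sigma)/\kappa(Q,1,\sigma)\to1$ when $r=o(\sqrt Q)$. In the worst case, all these overlaps together add asymptotically nothing to the frame sizes. Beyond this range $\tau$ decays like a Gaussian density, because the power series of $(1+t)\log(1+t)+(1-t)\log(1-t)$ gives
\begin{equation}\label{eq:gamma}
r^2/Q\le-\log\Gamma\le r^2/Q+r^4/Q^3 .
\end{equation}
By part (i), the reference value is then reached exactly. Let $r^*(Q,\sigma)$ be the smallest $r$ with $\kappa(Q,r,\sigma)=\kappa(Q,Q,\sigma)$.

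\begin{corollary}\label{cor:star}
Uniformly in $Q\ge2$ and $e^{-\sqrt Q}\le\sigma\le1/3$,
\[
r^*(Q,\sigma)^2=2Q\Big\{\log\frac1\sigma-\log\log\frac1\sigma+O(1)\Big\}.
\]
\end{corollary}

\noindent\textbf{Proof.} See the Appendix.\qed

\medskip
The exponential factor $\sqrt\Gamma$ is familiar from the convergence of conjugate gradients with equally spaced eigenvalues, where \citet{BK} obtain it on the logarithmic scale for $r$ proportional to $Q$. Related extremal problems are treated with discrete orthogonal polynomials by \citet{Kra}. Corollary \ref{cor:star} requires the weight $v$ and an estimate that is accurate within a constant factor down to $r\asymp\sqrt Q$.

\section{Numerical values}\label{sec:num}

Table \ref{tab:num} is obtained from \eqref{eq:explicit} with $\sigma=0.1$, the coefficient of variation of the study variable in the simulations of \citet{RART}. Their variable is normal and their designs differ from A\ref{as:design}, so the comparison is only indicative, but the ratios they observe lie below the two-frame value $18.78$. For three to six frames, pairwise overlaps divide the minimax constant by a factor between $4.5$ and $7$. With six frames the last overlap brings no further gain.

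\begin{table}[ht]
\centering
\caption{Minimax loss of efficiency $\kappa(Q,r,\sigma)/\kappa(Q,Q,\sigma)$ for $\sigma=0.1$.}\label{tab:num}
\begin{tabular}{crrrrr}\hline
$Q$ & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
2 & 18.78 & 1 & & & \\
3 & 36.00 & 5.19 & 1 & & \\
4 & 49.00 & 7.58 & 2.10 & 1 & \\
5 & 58.78 & 11.82 & 3.39 & 1.14 & 1\\
6 & 66.31 & 14.50 & 4.49 & 1.50 & 1\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We have found the minimax value of every level of overlap information between the frame sizes and complete post-stratification. Calibration on $r$ sums of overlap counts is enough to attain it. The many small domains of a multiple frame survey therefore do not have to be estimated separately, and only multiplicities have to be collected.

These are worst-case statements. In a particular population, low-order overlaps may help much more, and individual counts may improve on their sums. We have also assumed exact counts and no unit-level information on the frames. The effect of matching errors on $r^*$ remains open.

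\appendix
\numberwithin{equation}{section}
\section{Proofs}

Throughout, $L=(Q+1)/2$, the \emph{grid} is $\{1,\dots,Q\}$, and $\langle f,g\rangle=\sum_{m=1}^Qf(m)g(m)$, with norm $\|\cdot\|$. The letter $C$ denotes an absolute constant that may change from line to line. The first lemma adapts Chebyshev's alternation argument.

\begin{lemma}\label{lem:alt}
Formula \eqref{eq:explicit} holds for $r\le Q-1$. If $\rho>\sigma$ and $R$ attains \eqref{eq:rho}, then $R(Q+1-m)=(-1)^rR(m)$, and there is a nonzero rational-valued function $f$ on the grid such that
\begin{enumerate}
\item[(a)] $f$ is orthogonal to all polynomials of degree less than $r$;
\item[(b)] $|f(Q+1-m)|=|f(m)|$;
\item[(c)] $R(m)=\{\rho v(m)-\sigma\}\operatorname{sign}f(m)$ wherever $f(m)\ne0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $\rho>\sigma$. Then $H=\rho v-\sigma$ is positive and $|R|\le H$ on the grid. Suppose that $R$ has fewer than $r$ sign changes along the set where $|R|=H$. Some polynomial $P$ of degree less than $r$ then has the sign of $R$ on that set. For small $\epsilon>0$ we get $|R(m)-\epsilon mP(m)|<H(m)$ on the whole grid, which contradicts minimality. Hence $R=\pm H$, with alternating signs, on a set $Z$ of $r+1$ points.

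Let $f_1(m)=\pm\prod_{z\in Z\setminus\{m\}}(z-m)^{-1}$ on $Z$ and $f_1=0$ elsewhere, with the common sign chosen so that $f_1R>0$ on $Z$. These are the coefficients of a divided difference, so $f_1$ satisfies (a). The polynomial $\tilde R(m)=(-1)^rR(Q+1-m)$ has $|\tilde R|\le H$, and $R-\tilde R$ has degree less than $r$. The terms of $\langle f_1,R-\tilde R\rangle=0$ are all nonnegative. So $R-\tilde R$ vanishes on $Z$, and $R=\tilde R$. Now take $f(m)=f_1(m)+(-1)^rf_1(Q+1-m)$. Each summand, where it is nonzero, has the sign of $R(m)$, and $|R(m)|=H(m)$ there. This gives $f\ne0$ and (a)--(c).

Finally, whether or not $\rho>\sigma$, Lagrange interpolation on any set $Z$ of $r+1$ grid points gives $1=R(0)\le\sum_{m\in Z}c_Z(m)\{\rho v(m)-\sigma\}$. The Lagrange coefficients at $0$ alternate in sign, so when $\rho>\sigma$ equality holds for the set found above. This proves \eqref{eq:explicit}.\qed

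\bigskip
\noindent\textbf{Proof of Theorem \ref{the:minimax}}

\noindent\emph{Upper bounds.} Under A\ref{as:design}, for any variable $z$,
\begin{equation}\label{eq:var}
V(\hat t_{zM})\le\sum_q\frac{N_q}{n_q}\sum_{k\in\mathcal A_q}\frac{z_k^2}{m_k^2}\le\frac M{n_0}\sum_{k\in\U}\frac{z_k^2}{m_k}.
\end{equation}
The polynomial $1-R$ vanishes at $0$, so it is a linear combination of $\binom m1,\dots,\binom mr$. Hence $\hat Y_R$ is computable, and it is clearly unbiased. For $z_k=y_k-1+R(m_k)$ we have $|z_k|\le\rho v(m_k)$. With $\bar m=M/N$,
\begin{equation}\label{eq:kant}
M\sum_{k\in\U}\frac{z_k^2}{m_k}\le\frac{N^2\rho^2}{Q}\,\bar m\,(Q+1-\bar m)\le\kappa N^2 .
\end{equation}
This proves (i). Making $n_q=\lceil(n-Q)N_q/M\rceil$ draws with replacement from frame $q$ gives the upper bound in (ii).

\medskip
\noindent\emph{A least favourable distribution.} We may assume $\rho>0$. We construct finitely many types $(m_i,y_i)$, with $|y_i-1|\le\sigma$ and probabilities $\mu_i>0$, such that $e_i=y_i-1+R(m_i)$ satisfies
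\begin{equation}\label{eq:types}
|e_i|=\rho v(m_i),\qquad\sum_i\mu_im_i=L,\qquad\sum_i\mu_ie_iP(m_i)=0\quad\text{if }\deg P<r .
\end{equation}

If $\rho>\sigma$, take one type for each $m$ in the support of the function $f$ of Lemma \ref{lem:alt}, with $y=1+\sigma\operatorname{sign}f(m)$ and probability proportional to $|f(m)|/v(m)$. This choice is analogous to the extrapolation designs of \citet{HL}. By (c), $e_i=\rho v(m_i)\operatorname{sign}f(m_i)$, so $\mu_ie_i$ is proportional to $f(m_i)$. Then (b) and (a) give the other two conditions.

If $\rho=\sigma$, then $R(1)=R(Q)=0$, and we take the four types $\{1,Q\}\times\{1-\sigma,1+\sigma\}$ with equal probabilities.

In both cases the numbers $\mu_ie_i$ are a common multiple of rationals, and
\[
J:=\sum_i\mu_ie_i^2/m_i=\rho^2L/Q,\qquad\kappa=LJ .
\]
Fix $0<\delta<1$. For $|\xi|\le\delta/\rho$ give type $i$ the mass $\mu_i(\xi)=\mu_i(1+\xi e_i/m_i)$. Since $|e_i|/m_i\le\rho$, we have $|\mu_i(\xi)/\mu_i-1|\le\delta$. Moreover $(y_i-e_i)/m_i=\{1-R(m_i)\}/m_i$ is a polynomial in $m_i$ of degree less than $r$. Therefore
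\[
N(\xi):=\sum_i\mu_i(\xi)\le1+\delta,\qquad Y(\xi):=\sum_i\mu_i(\xi)y_i=Y(0)+\xi J .
\]

\medskip
\noindent\emph{The limit experiment.} Spread the mass of type $i$ evenly over the $\binom Q{m_i}$ sets of $m_i$ frames. A draw from any frame then has type $i$ with probability $\nu_i(\xi)=m_i\mu_i(\xi)/L$. Given the type, its list of frames is uniform among the sets of size $m_i$ that contain the chosen frame. So, however the frames are chosen, the data amount to $n$ independent observations from $\nu(\xi)$ and a randomization that does not depend on $\xi$. The Fisher information of one observation is
\[
I(\xi)=\frac1L\sum_i\frac{\mu_ie_i^2}{m_i(1+\xi e_i/m_i)}\le\frac{J}{L(1-\delta)}.
\]
The van Trees inequality \citep{GL}, with the squared cosine prior on $[-\xi_0,\xi_0]$, states that every estimator of $\xi$ has average squared error at least $\{n\sup I+\pi^2/\xi_0^2\}^{-1}$. Apply it to $\{\hat Y-Y(0)\}/J$ with $\xi_0=\delta/\rho$, and use $J/L=\rho^2/Q$. This gives
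\begin{equation}\label{eq:vt}
\sup_\xi\frac{E\{\hat Y-Y(\xi)\}^2}{N(\xi)^2}\ge\frac{\kappa}{(1+\delta)^2\{n/(1-\delta)+\pi^2Q/\delta^2\}} .
\end{equation}

\medskip
\noindent\emph{Finite populations.} Choose $\gamma>0$ such that all $z_i=\gamma\mu_ie_i/\{m_i\binom Q{m_i}\}$ are integers. For large $K$ and each set of $m_i$ frames, create
\[
c_i(\xi)=\Big\lceil K\mu_i\Big/\binom Q{m_i}\Big\rceil+\lfloor K\xi/\gamma\rfloor z_i
\]
units with value $y_i$ that belong to exactly those frames. Then $c_i(\xi)\binom Q{m_i}/K\to\mu_i(\xi)$ uniformly in $\xi$ as $K\to\infty$, so the counts are eventually positive. For $1\le|S|=j\le r$,
\[
N_S=\binom Qj^{-1}\sum_ic_i(\xi)\binom Q{m_i}\binom{m_i}j .
\]
This does not depend on $\xi$, by \eqref{eq:types} with $P(m)=\binom mj/m$. The known overlaps therefore carry no information on $\xi$.

For fixed $n$, the probability of drawing a unit twice tends to zero. Hence the total variation distance between the laws of the data in the finite and limit experiments tends to zero, uniformly over $\xi$ and over strategies. Also $N/K\to N(\xi)$ and $Y/K\to Y(\xi)$ uniformly. We may truncate $\hat Y/K$ to a fixed interval containing all values of $Y/K$, which makes the loss bounded and does not increase it. So the right side of \eqref{eq:vt} is a lower bound for $\mathcal R_n$.

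Taking $\delta=1/2$ gives the last claim. Taking $\delta=(Q/n)^{1/3}$ gives
\[
\frac{n\mathcal R_n}{\kappa}\ge\frac{1-\delta}{(1+\delta)^2(1+\pi^2\delta)}\ge1-(3+\pi^2)\delta\ge1-13\delta .
\]
\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{the:cal}}

\noindent By linearity we may take $\theta=1$. The vectors $\bm x_k$ of $r$ distinct multiplicities are linearly independent, since a nonzero polynomial of degree at most $r$ cannot vanish at $0$ and at $r$ other points. By A\ref{as:seq}, the matrix $N^{-1}\sum_{k\in\U}\bm x_k^T\bm x_k/m_k$ therefore has a bounded inverse. By \eqref{eq:var}, $\hat t_{zM}-t_z=O_p(Nn_0^{-1/2})$ for every bounded $z$. Hence $\hat{\bm\beta}-\bm B_U=O_p(n_0^{-1/2})$, and
\[
\Ycal-Y-(\hat t_{eM}-t_e)=(\bm t_x-\hat{\bm t}_{xM})(\hat{\bm\beta}-\bm B_U)=O_p(N/n_0).
\]
Since $1-R(m_k)=\bm x_k\bm B$ for some $\bm B$, the definition of $\bm B_U$ gives
\[
\sum_{k\in\U}e_k^2/m_k\le\sum_{k\in\U}\{y_k-1+R(m_k)\}^2/m_k .
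\]
Now apply \eqref{eq:var} and \eqref{eq:kant}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{the:order}, parts (i) and (ii)}

\noindent The inequalities in (i) follow from \eqref{eq:rho} and $v\ge v(1)=1$. Suppose that $\tau\le1/6$, and let $R\in\mathcal P_r$ satisfy $|R|\le\tau v$. Let $W$ be the linear polynomial that agrees with $R$ at $1$ and $Q$. Then $|W|\le\tau$ on the grid and $|W(0)|\le3\tau\le1/2$. The polynomial $\tilde R=(R-W)/\{1-W(0)\}$ belongs to $\mathcal P_r$ and vanishes at $1$ and $Q$. At the other grid points $v^2\ge4/3$, so $|\tilde R|\le2\tau(v+1)\le28\tau(v-1)$. If $28\tau\le\sigma$, then $|\tilde R|+\sigma\le\sigma v$ on the grid, and $\rho=\sigma$.

In (ii), $R\equiv1$ gives the upper bound. For the lower bound we may assume $4r^2\le Q$. Let $R$ attain $\rho$, so that $|R|\le(1+\sigma)v$. Let $\Phi(m)=U_r(1-m/L)/(r+1)$, where $U_r(\cos t)=\sin((r+1)t)/\sin t$. Then $\Phi(0)=1$, and on the grid
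\[
|\Phi|\le\min\Big\{1,\frac{L}{(r+1)\sqrt Q\,v}\Big\}.
\]
So $F=R\Phi$ has degree at most $2r$, $F(0)=1$, and $|F|\le(1+\sigma)\sqrt Q/r$ on the grid.

Put $c=\lfloor Q/(4r^2)\rfloor\ge Q/(8r^2)$. We interpolate $F$ at the nodes $cj^2$, $j=0,\dots,2r$; square nodes are used in this way by \citet{Spa}. At the point $1$, the Lagrange coefficient of node $0$ is $\prod_{j=1}^{2r}\{1-1/(cj^2)\}\ge1-\pi^2/(6c)$. The coefficient of node $cj^2$, $j\ge1$, has modulus at most
\[
\frac1{cj^2}\prod_{1\le i\le2r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2}{cj^2}\,\frac{(2r)!^2}{(2r+j)!\,(2r-j)!}\le\frac2{cj^2}.
\]
Therefore
\[
|R(1)|\ge F(1)\ge1-\frac{\pi^2}{6c}\Big\{1+\frac{2(1+\sigma)\sqrt Q}{r}\Big\}\ge1-4\pi^2(1+\sigma)\frac r{\sqrt Q},
\]
and $\rho\ge|R(1)|+\sigma$ completes the proof.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{the:order}, part (iii)}

\noindent Since $\tau>0$ for $r\le Q-1$, we may assume $Q\ge8$. Put
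\[
x=L-m,\quad u=m(Q+1-m),\quad a=1+\frac{r^2}Q,\quad\omega=\sqrt{\frac{Q-r}{Q}},\quad g_j=\frac{Q!^2}{(Q+j)!\,(Q-j)!}.
\]
Stirling's formula gives $\Gamma\asymp\omega g_r$.

Let $p_0,\dots,p_{Q-1}$ be the orthonormal polynomials of the grid, with $p_j(0)>0$. They are normalized Hahn polynomials with $\alpha=\beta=0$, and we use three classical facts about them \citep[Section 9.5]{KLSw}. First,
\begin{equation}\label{eq:rec}
xp_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad b_j=\frac j2\sqrt{\frac{Q^2-j^2}{4j^2-1}}\quad(1\le j\le Q),\qquad b_0=0 .
\end{equation}
This holds identically for $j\le Q-2$, and on the grid for $j=Q-1$ with $p_Q=0$. Second, the hypergeometric representation and the Chu--Vandermonde identity give
\begin{equation}\label{eq:zero}
p_j(0)^2=\frac{2j+1}{(Q-j)g_j}=\frac{2j+1}{(Q+j+1)g_{j+1}},\qquad\text{whence}\qquad b_jp_j(0)p_{j-1}(0)=\frac j{2g_j}
\end{equation}
for $1\le j\le Q-1$. Third, $\D p_j=j(j+1)p_j$, where
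\[
\D f(m)=B(m)\{f(m)-f(m+1)\}+B(m-1)\{f(m)-f(m-1)\},\qquad B(m)=m(Q-m).
\]
Both $B(m)$ and $B(m-1)$ are at most $u$. Extending $f$ by zero outside the grid, and reading off the diagonal of $\D$, we get
\begin{equation}\label{eq:D}
|\D f(m)|\le u\{|f(m-1)|+2|f(m)|+|f(m+1)|\},\qquad\sum_jj(j+1)p_j(m)^2\le2u .
\end{equation}

\medskip
\noindent\emph{Step 1: a bound for high degrees.} We show that, on the grid and for $Q/4\le h\le Q-1$,
\begin{equation}\label{eq:tail}
\sum_{j\ge h}p_j(m)^2\le C\frac u{Q^2}\sqrt{\frac{Q-h}Q}.
\end{equation}
Let $f$ be a unit vector in the span of $\{p_j:j\ge h\}$, extended by zero. We have $\langle f,\D f\rangle=\sum_mB(m)\{f(m)-f(m+1)\}^2$ and $2\{B(m)+B(m-1)\}=Q^2-1-4x^2$. Hence
\[
\sum_{m=0}^QB(m)\{f(m)+f(m+1)\}^2+4\|xf\|^2=Q^2-1-\langle f,\D f\rangle\le2Q(Q-h).
\]
For each $m$, either $B(m)\ge3Q^2/16$, or $|x|\ge Q/8$ at both $m$ and $m+1$. So $\sum_m\{f(m)+f(m+1)\}^2\le C(Q-h)/Q$. By the Cauchy--Schwarz inequality,
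\[
\max_mf(m)^2\le\sum_m|f(m+1)^2-f(m)^2|\le C\sqrt{(Q-h)/Q}.
\]
Apply this bound to $\D^{-1}f$, which lies in the same span and has norm at most $16/Q^2$. Then \eqref{eq:D} gives $f(m)^2\le C(u/Q^2)^2\sqrt{(Q-h)/Q}$. Maximizing over $f$ and using $u\le Q^2$ proves \eqref{eq:tail}.

\medskip
\noindent\emph{Step 2: the upper bound.} For $r\le2\sqrt Q$ it suffices that $\tau\le1$, by \eqref{eq:gamma}. For $r>2\sqrt Q$ let
\[
T=b_rp_r-\tfrac12xp_{r-1}=\tfrac12(b_rp_r-b_{r-1}p_{r-2}).
\]
By \eqref{eq:zero},
\[
T(0)^2=\frac{(2r^2-2r+Q+1)^2}{16(Q+r)(2r-1)g_r}\asymp\frac{Qa^2}{rg_r}.
\]
We claim that $T^2\le C\omega u/r$ on the grid. Since $v^2=u/Q$, the polynomial $T/T(0)$ then gives $\tau^2\le C\omega g_r/a^2$, as required.

Fix a grid point, with $x\ge0$ by symmetry, and omit it from the notation. Put $\Delta_j=b_j^2-b_{j+1}^2$ for $1\le j\le Q-1$. Then
\[
16\Delta_j=2j+1+\frac{4Q^2-1}{(2j-1)(2j+1)(2j+3)},
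\]
so $b_j$ is decreasing, and $\Delta_j\le Cj$ for $j\ge\sqrt Q/2$. Let $h=\lfloor r/2\rfloor$ if $r\le3Q/4$, and $h=2r-Q-1\ge Q/4$ otherwise. In both cases $h\ge\sqrt Q/2$. Using \eqref{eq:D} in the first case and \eqref{eq:tail} in the second,
\[
W:=\sum_{j\ge h}\Delta_jp_j^2\le C\omega u/r .
\]
It remains to show that $T^2\le11W$.

Following \citet{DF}, let $S_j=b_j^2(p_j^2+p_{j-1}^2)-xb_jp_jp_{j-1}$. By \eqref{eq:rec}, $S_j-S_{j+1}=\Delta_jp_j^2$ and $S_Q=0$. Therefore
\begin{equation}\label{eq:energy}
T^2=\sum_{j\ge r}\Delta_jp_j^2+(x^2/4-b_r^2)p_{r-1}^2 .
\end{equation}
Next, if $x\ge2b_i$ with $i\ge1$, then $|p_{i-1}|\ge|p_i|\ge\dots\ge|p_Q|$. This follows by downward induction from
\[
b_j|p_{j-1}|\ge x|p_j|-b_{j+1}|p_{j+1}|\ge b_j|p_j|\qquad(i\le j\le Q-1).
\]
There are four cases.
\begin{enumerate}
\item If $x\le2b_r$, then \eqref{eq:energy} gives $T^2\le W$.
\item If $2b_{l+1}\le x<2b_l$ for some $h\le l<r$, the last term of \eqref{eq:energy} is at most $(b_l^2-b_r^2)p_{r-1}^2\le\sum_{j=l}^{r-1}\Delta_jp_j^2$. Again $T^2\le W$.
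\item If $x\ge2b_h$ and $r\le3Q/4$, then $x\le Q/2$ and $16b_r^2\ge Q^2-r^2$ give $x^2/4-b_r^2\le r^2/16\le\frac43\sum_{j=h}^{r-1}\Delta_j$. By monotonicity of $|p_j|$, $T^2\le4W/3$.
\item If $x\ge2b_h$ and $r>3Q/4$, the second expression for $T$ gives $T^2\le b_{r-1}^2p_{r-2}^2$. Here $b_{r-1}^2\le Q(Q-r)/3$, while $\sum_{j=h}^{r-2}\Delta_j\ge Q(Q-r)/32$. By monotonicity, $T^2\le11W$.
\end{enumerate}

\medskip
\noindent\emph{Step 3: the lower bound.} Let $f$ be orthogonal to all polynomials of degree less than $r$. Then $\langle f,1/m\rangle=\langle f,R/m\rangle$ for every $R\in\mathcal P_r$. Since $v\le\sqrt m$,
\begin{equation}\label{eq:dual}
\langle f,1/m\rangle\le\tau\sum_m|f(m)|/\sqrt m .
\end{equation}
Write $\chi_j=\langle p_j,1/m\rangle$. For $i\le j$ the polynomial $\{p_i-p_i(0)\}/m$ has degree less than $j$, so
\begin{equation}\label{eq:green}
\langle p_i,p_j/m\rangle=p_i(0)\chi_j\qquad(i\le j).
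\end{equation}
Taking $i=j$ shows that $\chi_j\ge1/\{Qp_j(0)\}>0$.

Suppose first that $r\ge Q/4$, and take $f=p_r$. By \eqref{eq:zero}, $p_r(0)^2\asymp1/(\omega\Gamma)$, so $\chi_r\ge\sqrt{\omega\Gamma}/(CQ)$. Let $w=Q\omega\ge1$. Since $\|xp_r\|^2=b_r^2+b_{r+1}^2\le w^2$,
\[
\Big(\sum_m|p_r|\Big)^2\le\sum_m(x^2+w^2)p_r^2\ \sum_m\frac1{x^2+w^2}\le Cw .
\]
Using $p_r=\D p_r/\{r(r+1)\}$, \eqref{eq:D} and $u\le Qm$, we obtain
\[
\sum_m\frac{|p_r|}{\sqrt m}\le\sqrt Q\sum_m\frac{|p_r|}{m}\le\frac{4Q^{3/2}}{r^2}\sum_m|p_r|\le C\sqrt\omega .
\]
Now \eqref{eq:dual} gives $\tau\ge\sqrt\Gamma/(CQ)$, and $a\asymp Q$ in this range.

Suppose next that $\sqrt Q\le r<Q/4$. Let $s=\lceil Q/(4r)\rceil$ and
\[
\phi_j=\Big(1-\frac{|j-(r-1+s)|}{s}\Big)_+,\qquad f=\sum_j\phi_jp_j(0)p_j .
\]
Only degrees $r\le j\le r+2s-2$ occur, and $r+2s-1\le2r<Q/2$. For $r\le j\le r+2s-1$ we have $\log(g_{j-1}/g_j)\le Cr/Q$. Since $s\asymp Q/r$, it follows that $g_j\asymp g_r$ and $p_j(0)^2\asymp r/(Qg_r)$ on this window. Hence $\|f\|^2\asymp f(0)\asymp1/g_r$, where $f(0)=\sum_j\phi_jp_j(0)^2$. By \eqref{eq:rec}, used on the grid and at $m=0$, and by \eqref{eq:zero},
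\[
A_+:=\langle f,mf\rangle=\sum_jb_jp_j(0)p_{j-1}(0)(\phi_j-\phi_{j-1})^2\le\frac{Cr}{sg_r}\le\frac{Ca}{g_r}.
\]
Let $A_-=\langle f,f/m\rangle$, so that $A_+A_-\ge\|f\|^4$. The coefficients of $f$ are nonnegative, so \eqref{eq:green} gives $A_-\le2f(0)\langle f,1/m\rangle$. The inequality of \citet{Car} states that $(\sum_{m\ge1}c_m)^4\le\pi^2\sum_mc_m^2\sum_mm^2c_m^2$ for $c_m\ge0$. It gives $\sum_m|f|/\sqrt m\le\sqrt\pi(A_+A_-)^{1/4}$. By \eqref{eq:dual},
\[
\tau\ge\frac{A_-^{3/4}}{2\sqrt\pi\,f(0)A_+^{1/4}}\ge\frac{\|f\|^3}{2\sqrt\pi\,f(0)A_+}\ge\frac{\sqrt{g_r}}{Ca},
\]
and $g_r\asymp\Gamma$ in this range.

Finally, if $r<\sqrt Q$, the cases already treated and \eqref{eq:gamma} give $\tau(Q,r)\ge\tau(Q,\lceil\sqrt Q\rceil)\ge1/C$, while $\sqrt\Gamma/a\le1$.\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:star}}

\noindent Put $\ell=\log(1/\sigma)\in(1,\sqrt Q\,]$ and $z_r=r^2/(2Q)$. The claim is trivial for bounded $Q$, so let $Q$ be large. By Theorem \ref{the:order}(iii) and \eqref{eq:gamma}, for $1\le r\le Q-1$,
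\[
-C\le\log\{1/\tau(Q,r)\}-z_r-\log(1+z_r)\le C(1+z_r^2/Q).
\]
Section \ref{sec:r1} shows that $r^*\ge2$. By Theorem \ref{the:order}(i), $\tau(Q,r^*-1)>\sigma/28$. Since $z_{r^*}\le z_{r^*-1}+1$, it follows that $z_{r^*}+\log(1+z_{r^*})\le\ell+C$. In particular $z_{r^*}^2/Q\le C$, and $r^*\le Q-1$. By Theorem \ref{the:order}(i) again, $\tau(Q,r^*)\le\sigma$, which gives $z_{r^*}+\log(1+z_{r^*})\ge\ell-C$. Together these bounds give $z_{r^*}=\ell-\log\ell+O(1)$.\qed

\end{document}
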